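# Spectral Clustering Over Distributed Data Needs Exactly Two Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to cluster distributed data is to let each site summarize its own points, cluster the summaries at a server, and return the result. We determine how much communication this takes, and show that it is far from optimal. The task is to reproduce the normalized-cut labels of the pooled data at all points of margin at least $\varepsilon$. Put $L=\log(1/\varepsilon)$. In dimension $d\ge 10L$, every one-round protocol needs $\varepsilon^{-2+\eta}$ bits, where $\eta$ is arbitrarily small when the data radius is a large constant. Thus no local summary has a better exponent than random subsampling. With a second round, $\tilde O(\sqrt d/\varepsilon)$ codewords per site suffice in every dimension. For $L\le d\le\varepsilon^{-o(1)}$ the cost is $\varepsilon^{-(1-\log L/\log d)+o(1)}$ bits, and further rounds cannot improve this exponent. The separation occurs already for a two-component Gaussian mixture with $n$ points per component. There, one round with $n^{1-\eta}$ bits mislabels at least $n^{1/2-\eta}$ points, while two rounds with $n^{o(1)}$ bits reproduce every label.

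## 1 Introduction

Spectral clustering labels data points by the signs of an eigenvector of their normalized affinity matrix [3]. When the points are held at separate sites, no site can form this matrix. Yan, Wang, Wang, Wu and Wang [1], building on [2], proposed a remedy in three steps. Each site replaces its data by $m$ codewords, a server clusters the codewords, and the result is sent back. Their error bound is of order $m^{-2/d}$, which is uninformative once $d$ exceeds $\log m$. A random subsample gives eigenvector error of order $m^{-1/2}$ in any dimension [5, 6].

The appeal of this framework is that a site builds its summary without knowing anything about the others. The authors of [1] ask whether summaries that are only locally optimal are enough. We study the quantitative question: *how many bits does it take to reproduce the clustering of the pooled data, and can purely local summaries achieve that number?*

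The difficulty comes from normalization. Each point is weighted by the reciprocal of its degree, which depends on the data at all sites. The degree is an entire function of position, but its reciprocal has complex poles. A site that must speak first does not know where the poles are. We show that preparing for all their possible locations costs almost as much as sending a subsample. Once the degrees have been exchanged, the difficulty disappears.

Our contributions are as follows.

1. We prove that the subsampling exponent is optimal for one-round protocols, whatever summary they use. The hard instance is the two-component Gaussian mixture, the theoretical model of [1], with one component at each site (Theorems 3 and 4).
2. We give a two-round algorithm that uses $\tilde O(\sqrt d/\varepsilon)$ codewords in general, and $\varepsilon^{-o(1)}$ bits in logarithmic dimension (Theorem 1).
3. We prove a matching lower bound in subpolynomial dimension, valid for any number of rounds (Theorem 5).

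The resulting costs, in bits per site, are below.

| Dimension | One round | Two or more rounds |
|---|---|---|
| $d=o(L)$ | $\varepsilon^{-o(1)}$ | $\varepsilon^{-o(1)}$ |
| $10L\le d\le L^{1+o(1)}$ | $\varepsilon^{-2}$ | $\varepsilon^{-o(1)}$ |
| $d=L^a$, $a>1$ | $\varepsilon^{-2}$ | $\varepsilon^{-(1-1/a)}$ |
| $L^{\omega(1)}\le d\le \varepsilon^{-o(1)}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

The entries are tight up to factors $\varepsilon^{o(1)}$, with one qualification. The one-round lower bound is $\varepsilon^{-2+\eta}$ for any $\eta>0$, and the constants in the assumptions depend on $\eta$.

Section 2 describes the framework and the algorithm, and Section 3 discusses related work. Section 4 analyzes the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 A framework for spectral clustering on distributed data

Points $X_1,\dots,X_N\in\mathbb R^d$ are divided arbitrarily among $S$ sites of known sizes $N_s$. In one *round*, every site sends a message to a server, and the server then replies to every site. After the last round each site labels its own points. The framework of [1] has one round. Shared randomness is allowed and messages are self-delimiting. The *cost* is the largest number of bits sent and received by any one site.

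### 2.1 Introduction to spectral clustering

We use the Gaussian kernel $k(x,y)=\exp(-|x-y|^2/2)$, so lengths are measured in bandwidths. Let $A=(k(X_i,X_j))$, and let $D$ be the diagonal matrix of its row sums. Write $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ for the eigenvalues of $D^{-1/2}AD^{-1/2}$, and $v$ for a unit eigenvector of $\lambda_2$. Normalized cuts gives $X_i$ the *label* $\operatorname{sign}v_i$. We call $\sqrt N|v_i|$ its *margin*.

For constants $R\ge2$ and $\delta,\gamma\in(0,1)$ we assume:

- **(A1)** All points lie in the ball $\mathbb B_R$ of radius $R$ about the origin.
- **(A2)** $D_{ii}/N\ge\delta$ for all $i$.
- **(A3)** $\min(\lambda_1-\lambda_2,\lambda_2-\lambda_3)\ge\gamma$.

The analysis in [1] also relies on a degree bound and an eigengap.

A protocol is *$\varepsilon$-accurate* if, on every such data set, with probability at least $2/3$, all points of margin at least $\varepsilon$ receive their labels, up to one global flip. Let $\mathrm{CC}_1$, $\mathrm{CC}_2$ and $\mathrm{CC}_\infty$ be the least costs that suffice, for all $S$ and all site sizes, with one, two and unlimited rounds. Asymptotics are for $\varepsilon\to0$ with $R,\delta,\gamma$ fixed. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

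Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $\phi_x=k(x,\cdot)$. We use two standard facts. The values of $f\in\mathcal H$, and its first and second derivatives in unit directions, are at most $2\|f\|$ in absolute value. Also, $f$ extends to an entire function with
$$|f(x+iy)|\le \exp(|y|^2)\|f\|.\tag{1}$$

For a measure $\nu$, define $T_\nu f=\int f(y)\phi_y\,d\nu(y)$. Let $\mu$ be the empirical measure of the pooled data. Let $q=\int\phi_y\,d\mu(y)$ be its *degree function*, and put $\nu=\mu/q$.

The map $\Phi a=\sum_i a_iD_{ii}^{-1/2}\phi_{X_i}$ satisfies $\Phi^*\Phi=D^{-1/2}AD^{-1/2}$ and $\Phi\Phi^*=T_\nu$. Hence the second unit eigenfunction $h$ of $T_\nu$ satisfies $\sqrt N v_i=h(X_i)/\sqrt{\lambda_2q(X_i)}$. The labels are therefore the signs of $h$, and
$$|h(X_i)|\le\sqrt N|v_i|\le|h(X_i)|/\sqrt{\delta\gamma}.\tag{2}$$

### 2.2 Kernel preserving local transformation

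Our codewords preserve kernel sums. For a signed measure $\Delta$ on $\mathbb B_R$ and $\beta\in\{\frac12,1\}$, put
$$\|\Delta\|_{(\beta)}=\sup_{z\in\mathbb B_R}\Big|\int \exp(-\beta|y-z|^2)\,d\Delta(y)\Big|.$$

**Lemma 1.** *Let $\omega$ be a finitely supported positive measure on $\mathbb B_R$ of mass $V$, and let $0<\varepsilon'<1/2$. There is a positive measure $\hat\omega=\mathrm{Compress}_\beta(\omega)$ of the same mass with $\|\hat\omega-\omega\|_{(\beta)}\le\varepsilon'V$. It is supported on at most*
$$m=C\min_{p\ge0}\left\{\binom{d+p}{p}+\frac{\tau_p\sqrt{d\log(dR/\varepsilon')}}{\varepsilon'}\right\},\qquad \tau_p=\min\Big\{1,\frac{(2R^2)^p}{p!}\Big\},\tag{3}$$
*atoms of $\omega$. Here $C$ is an absolute constant.*

This is a version, with positive weights, of a construction of Chen et al. [12]. We prove it in the Appendix.

To transmit $\hat\omega$, round its coordinates toward zero to multiples of $\varepsilon'/\sqrt d$, and round its weights down to multiples of $\varepsilon'/m$. This adds an error $O(\varepsilon'(1+V))$. In our applications it takes $O(d\log(dR/\varepsilon'))$ bits per codeword.

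### 2.3 Algorithmic description

Let $\mu_s$ be the empirical probability measure at site $s$. Set $\varepsilon'=c\,\delta^5\gamma^4\varepsilon$ for a small absolute constant $c$.

**Algorithm 1: two-round spectral clustering**

1. Site $s$ sends $\tilde\mu_s=\mathrm{Compress}_{1/2}(\mu_s)$.
2. The server returns $\tilde\mu=\mathrm{Compress}_{1/2}\big(\sum_s\frac{N_s}N\tilde\mu_s\big)$. Put $\tilde q=\int\phi_y\,d\tilde\mu(y)$.
3. Site $s$ sends $\hat\nu_s=\mathrm{Compress}_1(\mu_s/\tilde q)$.
4. The server returns $\hat\nu=\mathrm{Compress}_1\big(\sum_s\frac{N_s}N\hat\nu_s\big)$.
5. Each site labels its points by the sign of the second eigenfunction $\hat h$ of $T_{\hat\nu}$. All sites use the same sign convention.

Step 5 is an $m\times m$ eigenvalue problem.

## 3 Related work

Spectral clustering from a subsample goes back to the Nyström method [4]. Its $m^{-1/2}$ rate and the operator formulation above come from [5, 6]. To our knowledge, this was the best rate known for reproducing normalized-cut labels in high dimension.

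Distributed kernel PCA [7] and coreset spectral clustering [9] approximate an objective value. The first has no degree normalization, and the second takes the degrees as input. The bounds in [8] concern graphs whose edges are given to the sites. In our setting, an edge between two sites is known to neither.

Discrepancy gives coresets of size $\tilde O(\sqrt d/\varepsilon)$ for kernel sums [10, 11]. Chen et al. [12] combine discrepancy with moment matching. For streaming exponential kernel sums in dimension $\log^a n$ they obtain the exponent $1-1/a$, with a matching one-way lower bound for $a>2$. That exponent and the idea of Lemma 1 are theirs. We show that two such compressions determine the spectral clustering, and we prove optimality under interaction for all $a\ge1$. Our one-round bound shows that spectral clustering is much harder than kernel summation, for which one round suffices.

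Gopalan et al. [13] prove a quadratic gap between one and two rounds for estimating bilinear averages. Liu and Zhang [14] and Zhang [15] prove streaming lower bounds for degree statistics, including reciprocal degrees, without assumptions (A1) and (A2).

Our one-round lower bound uses two established ideas. Harmonic expansions yield sketching lower bounds, as in [12, 16]. Complex singularities limit polynomial approximation, a principle due to Bernstein.

## 4 Analysis of the algorithm

### 4.1 Perturbation analysis

An error $\xi$ in kernel sums directly gives only an error of order $\sqrt\xi$ in operator norm. Using that bound alone would lose the advantage over subsampling. The next lemma shows that the pointwise error of the eigenfunction is nevertheless linear in $\xi$.

**Lemma 2.** *Let $\nu,\hat\nu$ be positive measures on $\mathbb B_R$ of mass at most $V$, where $V\ge1$. Suppose the second eigenvalue $\lambda$ of $T_\nu$ is simple and at distance at least $\gamma$ from the rest of the spectrum. Let $h$ be its unit eigenfunction. If $\|\hat\nu-\nu\|_{(1)}\le\xi\le\gamma^2/(32V)$, then the second unit eigenfunction $\hat h$ of $T_{\hat\nu}$ satisfies*
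$$\sup_{x\in\mathbb B_R}\big|\langle \hat h,h\rangle\hat h(x)-h(x)\big|\le10V^2\xi/\gamma^3.$$

*Proof.* Write $\hat T=T_{\hat\nu}$, $\Delta=\hat\nu-\nu$ and $E=T_\Delta$. The identity
$$k(x,y)k(y,z)=\exp(-|x-z|^2/4)\,\exp\big(-|y-\tfrac{x+z}2|^2\big)$$
gives $|\langle\phi_x,E\phi_z\rangle|\le\xi$ for $x,z\in\mathbb B_R$.

Say that $f$ has *weight* at most $W$ if $f=\int\phi_y\,d\omega(y)$ for a complex measure $\omega$ on $\mathbb B_R$ of total variation at most $W$. If $f$ and $g$ have weights at most $W$ and $W'$, then $|\langle f,Eg\rangle|\le\xi WW'$. For every $f$, both $T_\nu f$ and $\hat Tf$ have weight at most $V\|f\|$.

Next,
$$\|E\|_{HS}^2=\iint k(y,z)^2\,d\Delta(y)\,d\Delta(z)\le2V\xi\le\gamma^2/16.$$
The circle $|\zeta-\lambda|=\gamma/2$ therefore encloses only the second eigenvalue of $\hat T$, and $\|(\zeta-\hat T)^{-1}\|\le4/\gamma$ on it. Since $0$ lies in the spectrum of $T_\nu$, we have $\lambda\ge\gamma$ and $|\zeta|\ge\gamma/2$. The resolvent identity gives
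$$\langle \hat h,h\rangle\hat h-h=\frac1{2\pi i}\oint\frac{(\zeta-\hat T)^{-1}Eh}{\zeta-\lambda}\,d\zeta.$$
The function $h=T_\nu h/\lambda$ has weight at most $V/\gamma$. For $\zeta$ on the circle, the function
$$(\zeta-\hat T)^{-1}\phi_x=\zeta^{-1}\big(\phi_x+\hat T(\zeta-\hat T)^{-1}\phi_x\big)$$
has weight at most $10V/\gamma^2$. Pairing the contour integral with $\phi_x$ proves the claim. ∎

### 4.2 Communication with two rounds

**Theorem 1.** *Algorithm 1 is $\varepsilon$-accurate. In every dimension, each message has $O(\sqrt{d\log(dR/\varepsilon')}/\varepsilon')$ codewords. If $L\le d\le\varepsilon^{-o(1)}$, then*
$$\mathrm{CC}_2\le\varepsilon^{-(1-\log L/\log d)-o(1)}.$$

*Proof.* By Lemma 1, $|\tilde q-q|=O(\varepsilon')$ on $\mathbb B_R$. Thus $\tilde q\ge\delta/2$ at the data points, and $\mu/\tilde q$ is within $O(\varepsilon'/\delta^2)$ of $\nu$ in total variation. Applying Lemma 1 again gives $\|\hat\nu-\nu\|_{(1)}=O(\varepsilon'/\delta^2)$.

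Lemma 2 with $V=2/\delta$ bounds the pointwise error by $O(\varepsilon'/(\delta^4\gamma^3))$, which is less than $\varepsilon\sqrt{\delta\gamma}$. By (2), all points of margin at least $\varepsilon$ are labeled correctly, up to the sign of $\langle\hat h,h\rangle$.

The first size bound is (3) with $p=0$. For the second, take $p=\lfloor L/\log d\rfloor$. Then $p\to\infty$, $p=o(L)$ and $d^p\le1/\varepsilon$. Both $\binom{d+p}p$ and $\tau_p/\varepsilon$ are at most $(2eR^2)^pp^{-p}/\varepsilon$. Finally,
$$p\log p=L\,\frac{\log L}{\log d}-o(L),$$
and all remaining factors in the cost are $\varepsilon^{-o(1)}$. ∎

For the unnormalized affinity matrix, take $\nu=\mu$ and omit steps 1 and 2. The same bounds then hold with one round. The separation proved below is thus caused by degree normalization alone.

### 4.3 Communication with one round

For completeness, we record what local summaries can achieve.

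**Theorem 2.** *In every dimension, $\mathrm{CC}_1=\tilde O(d/\varepsilon^2)$. If $d=o(L)$, then $\mathrm{CC}_1\le\varepsilon^{-o(1)}$.*

*Proof.* Suppose the sites send weighted data points whose union $\tilde\mu$ is a probability measure with
$$\|\tilde\mu-\mu\|_{(1/2)}\le\varepsilon',\qquad\|(\tilde\mu-\mu)/q\|_{(1)}\le\varepsilon'.\tag{4}$$
The server computes the degree function $\tilde q$ of $\tilde\mu$ and returns $\hat\nu=\mathrm{Compress}_1(\tilde\mu/\tilde q)$. Then $\|\hat\nu-\nu\|_{(1)}=O(\varepsilon'/\delta^2)$, and the proof of Theorem 1 applies. Rounding is harmless because degree functions are 1-Lipschitz. By (3), which is increasing in $d$, the reply meets both claimed cost bounds.

Suppose each site sends $m$ independent samples. The two quantities in (4) are bounded by norms of centered averages in the Hilbert spaces of $k$ and $k^2$. Their second moments are at most $1/(\delta^2m)$. Hence $m=O(\varepsilon^{-2})$ suffices.

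Now let $d=o(L)$. For some $J=O(L)$, the sum $\sum_{j<J}(1-q)^j$ is within $\varepsilon'/4$ of $1/q$ on the data. For $z\in\mathbb B_R$, let $F$ be either $\phi_z$ or $\phi_z^2\sum_{j<J}(1-q)^j$. Then $|F(\zeta y)|\le C^J$ for $y\in\mathbb B_R$ and complex $|\zeta|\le2$, where $C$ depends only on $R$.

By Cauchy's estimate, $F$ is within $\varepsilon'/4$ on $\mathbb B_R$ of a polynomial of degree $p=O(L)$. Thus (4) holds if each site preserves its moments up to degree $p$. By Carathéodory's theorem, this takes at most $\binom{d+p}d=\varepsilon^{-o(1)}$ weighted points. ∎

## 5 Lower bounds

### 5.1 One round: Gaussian mixtures

Fix a constant $r$, and put $d=\lceil5\log n\rceil$ and $\sigma^2=r^2/d$. Draw a uniform unit vector $u$. Given $u$, the two sites receive independent samples
$$Y_1,\dots,Y_n\sim N(0,\sigma^2I),\qquad Z_1,\dots,Z_n\sim N(2u,\sigma^2I).$$
Errors are measured against the normalized cut of the $2n$ pooled points.

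**Theorem 3.** *For every $\eta\in(0,1/2)$ and every sufficiently large constant $r$, each of the following holds with probability $1-o(1)$ as $n\to\infty$.*

*(a) The data satisfy (A1)–(A3) with $R=2r+2$, $\delta=\exp(-2R^2)$ and $\gamma=1/5$.*

*(b) Algorithm 1 with $\varepsilon=1/n$ reproduces every label, at cost $n^{o(1)}$.*

*(c) Any given one-round protocol of cost at most $n^{1-\eta}$ mislabels, under either global flip, at least $n^{1/2-\eta}$ points of margin at least $n^{-1/2-\eta}$.*

To prove (c), we first compute the influence of one point on the decision boundary. We then show that this influence has substantial high-frequency content, which a short message cannot convey.

Let $G$ be $N(0,\sigma^2I)$ conditioned on $\mathbb B_{2r}$. Since $\Pr(\chi_d^2>4d)\le\exp(-0.8d)\le n^{-4}$, we may replace the Gaussian noise by $G$. Until the proof of (c) we use coordinates in which $u=e_1$. Constants $c,C>0$ may depend on $r$, but not on $n$.

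In this subsection $\mu$ is the population mixture and $q$ is its degree function. We write $T=T_{\mu/q}$, and $(\lambda,h)$ for its second eigenpair. Hats denote the corresponding quantities for the pooled sample. Both $q$ and $\hat q$ are at least $\delta$ on $\mathbb B_R$. Put
$$\phi_-=\phi_0,\qquad\phi_+=\phi_{2e_1},\qquad\kappa=\exp(-r^2/2),\qquad\mathcal Z=\{z\in\mathbb B_R:z_1=1\}.$$
Let $Q$ equal $(\lambda-T)^{-1}$ on $h^\perp$ and vanish on $h$. Put $g_z=Q\phi_z$.

**Lemma 3.** *The top three eigenvalues of $T$ are $1$, $\tanh1+o(1)$ and $o(1)$. In the norm of $\mathcal H$, uniformly in $z\in\mathcal Z$,*
$$q=\tfrac\kappa2(\phi_++\phi_-)+o(1),\qquad h=c_0(\phi_+-\phi_-)+o(1),$$
$$g_z=\phi_z/\tanh 1+c_z(\phi_++\phi_-)+o(1),$$
*where $c_0>0$ is absolute and $|c_z|\le C$. On $\mathcal Z$ we have $h=0$ and $c\le\partial_1h\le C$.*

*Proof.* For $a\in\{0,2e_1\}$ and $Y\sim G$, put $\xi=\phi_{a+Y}-\kappa\phi_a$. For an independent copy $\xi'$,
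$$\langle\xi,\xi'\rangle=k(Y,Y')-\kappa k(Y,0)-\kappa k(Y',0)+\kappa^2.$$
This is bounded. It tends to zero in probability, because $|Y|^2\to r^2$ and $\langle Y,Y'\rangle\to0$. Hence
$$\sup_{\|f\|\le1}\mathbb E\big(f(a+Y)-\kappa f(a)\big)^2\le\|\mathbb E\,\xi\otimes\xi\|_{HS}=\big(\mathbb E\langle\xi,\xi'\rangle^2\big)^{1/2}=o(1).\tag{5}$$
This gives the formula for $q$. It then gives $q(a+Y)=\kappa^2(1+e^{-2})/2+o(1)$ in $L^2$. Applying (5) to $\langle f,Tg\rangle=\int (fg/q)\,d\mu$ yields
$$T=\frac{\phi_+\otimes\phi_++\phi_-\otimes\phi_-}{1+e^{-2}}+o(1)$$
in operator norm.

The main term has rank two. Its eigenvectors $\phi_+\pm\phi_-$ have eigenvalues $1$ and $\tanh1$. For $z\in\mathcal Z$ we have $\phi_z\perp\phi_+-\phi_-$. The claims about the eigenvalues, $h$ and $g_z$ follow by continuity at an isolated eigenvalue.

Reflection in the hyperplane $z_1=1$ preserves $\mu$, so $h$ is either even or odd under it. It is close to an odd function, so it is odd and vanishes on $\mathcal Z$. Finally, $\partial_1(\phi_+-\phi_-)=2\phi_-$ on $\mathcal Z$. ∎

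**Lemma 4.** *There is a map $\Psi:\mathbb B_R\to\mathcal H$, bounded by $C$, such that for a suitable sign of $\hat h$,*
$$\hat h=h+\int\Psi\,d(\hat\mu-\mu)+O_P(1/n)\quad\text{in }\mathcal H.\tag{6}$$
*The value of $\Psi(y)$ at $z$ is*
$$\psi_z(y)=\frac{g_z(y)h(y)}{q(y)}-w_z(y),\qquad w_z\in\mathcal H,\quad\|w_z\|\le C.\tag{7}$$
*Moreover, $\|\hat T-T\|=O_P(n^{-1/2})$.*

*Proof.* Let $\Delta=\hat\mu-\mu$. By Chebyshev's inequality, the integral against $\Delta$ of any fixed bounded Hilbert-space-valued function is $O_P(n^{-1/2})$. In particular, $\|\hat q-q\|=O_P(n^{-1/2})$. Expanding $1/\hat q$ gives
$$\hat T-T=\int\frac{\phi_y\otimes\phi_y}{q(y)}\,d\Delta(y)-\int\phi_x\otimes\phi_x\,\frac{(\hat q-q)(x)}{q(x)^2}\,d\hat\mu(x)+O_P(1/n).$$
Replacing $\hat\mu$ by $\mu$ in the second integral changes it by the contraction of $\int\phi_x^{\otimes3}q(x)^{-2}d\Delta(x)$ with $\hat q-q$. This is $O_P(1/n)$.

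For a simple isolated eigenvalue, $\hat h=h+Q(\hat T-T)h+O(\|\hat T-T\|^2)$. Thus (6) holds with
$$\Psi(y)=Q\Big[\frac{h(y)}{q(y)}\phi_y-\int\frac{h(x)k(x,y)}{q(x)^2}\phi_x\,d\mu(x)\Big].$$
Pairing with $\phi_z$ gives (7), with $w_z=\int g_z(x)h(x)q(x)^{-2}\phi_x\,d\mu(x)$. ∎

Call a function in $L^2(G)$ *low* if its restriction to almost every sphere about the origin is a polynomial of degree at most $d$. Write $\psi^{\rm hi}$ for the component of $\psi$ orthogonal to all low functions. The next lemma is where the pole of (7) enters.

**Lemma 5.** *Fix $\alpha>0$. If $r$ is large enough, then for all large $n$ and all $z\in\mathcal Z$,*
$$\|\psi_z^{\rm hi}\|_{L^2(G)}^2\ge n^{-\alpha}.$$

*Proof.* Write $y=(a\cos\theta,a\sin\theta,\bar y)$. Under $G$, the angle $\theta$ is uniform and independent of $(a,\bar y)$. Put $a_0=r^{2/3}$. Considering the event $\{a_0\le a\le r,\ |\bar y|^2\le2r^2\}$ shows that
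$$G(a\ge a_0)\ge\tfrac12\exp\big(-a_0^2d/(2r^2)\big).\tag{8}$$

Fix $(a,\bar y)$ with $a\ge a_0$ and $a^2+|\bar y|^2\le4r^2$, and regard all functions as functions of $\theta$. A low function becomes a trigonometric polynomial $P$ of degree at most $d$. By (1), each $f\in\mathcal H$ becomes an entire periodic function, bounded by $C\|f\|$ on $|\operatorname{Im}\theta|\le1$. All estimates below are uniform in $a,\bar y,z$.

*Locating a pole.* By Lemma 3, on this strip,
$$q(\theta)=\tfrac\kappa2\exp\big(-\tfrac{a^2+|\bar y|^2}2\big)\big(1+\exp(2a\cos\theta-2)\big)+o(1).$$
The main term has a simple zero at $\theta_0=\frac\pi2-\arcsin\frac{1-i\pi/2}a$, and $\operatorname{Im}\theta_0=\frac\pi{2a}+O(a^{-3})$ with an absolute implied constant. Since $a$ ranges over a compact set, Rouché's theorem gives a zero $\theta_1=\theta_0+o(1)$ of $q$. For large $r$, its imaginary part $b$ satisfies
$$1/(2r)\le b\le2/a_0\le1/4.$$
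At $\theta_1$ we have $\phi_++\phi_-=o(1)$. The values of $\phi_-$ and $\phi_z$ there are exponentials of bounded numbers, so their moduli are at least $c$. Lemma 3 now gives $|g_z(\theta_1)h(\theta_1)|\ge c$.

*The pole limits approximation.* Let $\omega=\|\psi_z-P\|_{L^2(d\theta/2\pi)}$. We claim that $\omega^2\ge c\exp(-8d/a_0)$, and may assume $\omega\le1$. Consider the entire function
$$F(\theta)=e^{id\theta}(g_zh-qw_z-qP)(\theta)=\sum_{j\in\mathbb Z}F_je^{ij\theta}.$$
On the real line, $|F|=q|\psi_z-P|$, so $|F_j|\le\omega$.

The function $e^{id\theta}P$ is a polynomial in $e^{i\theta}$. Its $L^2$ norm on $\operatorname{Im}\theta=1$ is therefore at most its norm on the real line, which is at most $C$. Hence $F$ has $L^2$ norm at most $C$ on $\operatorname{Im}\theta=1$, and so $|F_j|\le Ce^j$. Using the geometric mean of the two bounds for $j<0$,
$$c\,e^{-db}\le|F(\theta_1)|\le\omega\sum_{j\ge0}e^{-jb}+C\sqrt\omega\sum_{j<0}e^{j(1/2-b)}\le C\sqrt\omega.$$
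This proves the claim.

Integrating the claim and using (8) gives $\|\psi_z^{\rm hi}\|^2\ge c\exp(-9dr^{-2/3})$. For large $r$ this exceeds $n^{-\alpha}$. ∎

We will use the following theorem of Zhai [18, Theorem 1.1]. Take $n$ i.i.d. centered random vectors in $\mathbb R^K$, with covariance $\Gamma$ and norm at most $\beta$. Their sum can be coupled with $N(0,n\Gamma)$ so that the root mean square distance is at most $5\sqrt K\beta(1+\log n)$.

**Lemma 6.** *Let $0<3\alpha<\eta$, and let $\psi$ satisfy $|\psi|\le C$ and $W:=\|\psi^{\rm hi}\|_{L^2(G)}^2\ge n^{-\alpha}$. Let $M$ be a message of at most $n^{1-\eta}$ bits computed from $Y=(Y_1,\dots,Y_n)$. Let $Y'$ be a conditionally independent copy of $Y$ given $M$, and let $U$ be an independent uniform orthogonal matrix. Then, uniformly in $\psi$ and $M$,*
$$\Pr\Big(\Big|\sum_i\psi(U^{-1}Y_i)-\sum_i\psi(U^{-1}Y_i')\Big|\le n^{1/2-\alpha}\Big)=o(1).$$

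*Proof.* Constants are low, so we may assume $\psi$ is centered. Take $K=\lfloor n^{1-3\alpha}\rfloor$ independent copies $U_1,\dots,U_K$ of $U$. Put $\Theta_l=\sum_i\psi(U_l^{-1}Y_i)$, and define $\Theta_l'$ in the same way from $Y'$. It suffices to bound the average over $l$ of $\Pr(|\Theta_l-\Theta'_l|\le n^{1/2-\alpha})$.

*The rotated functions are far from linearly dependent.* The spaces of spherical harmonics are inequivalent, absolutely irreducible representations of $O(d)$. Their dimensions increase with the degree. Multilinear monomials are harmonic, so in degrees above $d$ the dimension is at least $\binom d{\lfloor d/2\rfloor}\ge n^3$.

Apply Schur orthogonality on each sphere, and then Minkowski's inequality over the radius. This gives
$$\mathbb E_U\langle\psi^{\rm hi}\circ U,\psi^{\rm hi}\rangle_{L^2(G)}^2\le W^2/n^3.$$
Let $\Gamma$ be the Gram matrix of the functions $\psi\circ U_l^{-1}$, and $\Gamma^{\rm hi}$ that of their high parts. Then $\Gamma\succeq\Gamma^{\rm hi}$ and $\mathbb E\|\Gamma^{\rm hi}-WI\|_F^2\le W^2/n$. So $\Gamma\succeq\frac W2I$ with probability at least $1-4/n$. Condition on such rotations.

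*Gaussian coupling.* By Zhai's theorem with $\beta=C\sqrt K$, there is $\Xi\sim N(0,n\Gamma)$ with $\mathbb E|\Theta-\Xi|^2\le CK^2\log^2n$. Hence
$$\frac1K\sum_l\Pr\big(|\Theta_l-\Xi_l|>n^{1/2-\alpha}\big)\le Cn^{-\alpha}\log^2n.\tag{9}$$
Write $\Xi=\Xi^\circ+\sqrt{nW/2}\,\xi$, where $\xi$ is standard Gaussian and independent of $\Xi^\circ$. Construct $(\Xi^\circ,\xi)$ to be conditionally independent of $Y'$ given $Y$.

*The message says little about most coordinates.* By independence of the $\xi_l$ and the data processing inequality,
$$\sum_lI(\xi_l;Y',\Xi^\circ)\le I(\xi;Y'\mid\Xi^\circ)\le I(Y;Y')\le H(M)\le n^{1-\eta}.$$
If $\xi_l$ were independent of $(Y',\Xi^\circ)$, the event $|\Xi_l-\Theta_l'|\le2n^{1/2-\alpha}$ would have probability at most $Cn^{1/2-\alpha}/\sqrt{nW}\le Cn^{-\alpha/2}$. Pinsker's inequality therefore gives
$$\frac1K\sum_l\Pr\big(|\Xi_l-\Theta_l'|\le2n^{1/2-\alpha}\big)\le Cn^{-\alpha/2}+\sqrt{n^{1-\eta}/K}=o(1).$$
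Together with (9), this proves the lemma. ∎

*Proof of Theorem 3.* Part (a) follows from Lemmas 3 and 4.

**Part (b).** By Theorem 1 and (2), it suffices to show that $|\hat h(X_i)|\ge1/n$ at every data point. Let $h_i$ be the right side of (6) without the remainder and without the centered term contributed by $X_i$. Then $h_i$ is independent of $X_i$. With probability $1-o(1)$, for all $i$,
$$\|\hat h-h_i\|\le(\log n)/n,\qquad\|h_i-h\|\le n^{-1/3}.$$

Fix any $f$ with $\|f-h\|\le n^{-1/3}$. By Lemma 3, the set $\{x\in\mathbb B_R:|f(x)|\le2(\log n)/n\}$ lies in a slab $|x_1-1|=o(1)$. On the part of this slab inside $\mathbb B_R$ we have $\partial_1f\ge c$. So the set meets each line parallel to $e_1$ in length $O((\log n)/n)$.

On the slab, the first coordinate of either Gaussian component has density at most $C\sqrt d\exp(-d/(4r^2))\le n^{-c}$. The set therefore has probability $O(n^{-1-c}\log n)$. A union bound over the $2n$ points proves (b).

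**Part (c).** Put $\alpha=\eta/7$. Take $r$ large enough for Lemma 5, and with $5/r^2<\alpha$. Our estimates are uniform over deterministic protocols, so we may fix the random coins.

Realize the model as $u=Ue_1$ and $Z_j=UZ_j^\circ$, where $U$ is a uniform orthogonal matrix and $Z_j^\circ\sim2e_1+G$. Rotation preserves affinities. The true labels are thus those of the sample $(U^{-1}Y,Z^\circ)$, to which Lemma 4 applies.

Let $M$ be the message of site 1, and let $Y'$ be as in Lemma 6. Let $\hat h$ and $\hat h'$ be the sample eigenfunctions obtained with $Y$ and with $Y'$. The output of site 2 is a function of $(M,U,Z^\circ)$, so it is the same in both cases. We show that many true labels differ.

*Separating test points.* Call the first $m=\lfloor n^{1-4\alpha}\rfloor$ points $Z_j^\circ$ test points. Their centered contribution to (6) is $O_P(\sqrt m/n)$. Hence
$$\hat h=h+F+J+O_P(n^{-1/2-2\alpha}),\qquad\hat h'=h+F'+J+O_P(n^{-1/2-2\alpha}).\tag{10}$$
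Here $F=\frac1{2n}\sum_i\big(\Psi(U^{-1}Y_i)-\mathbb E_G\Psi\big)$, and $F'$ is defined likewise from $Y'$. The term $J$ is the centered contribution of the remaining points of site 2. These three functions are jointly independent of the test points. With probability $1-o(1)$, their norms are at most $n^{-1/2}\log n$.

*The two boundaries differ.* Write $z=(1,\bar z)$. Let $\mathcal V$ be the set of $\bar z$ with
$$|\bar z|\le3r/2,\qquad|F(z)-F'(z)|\ge\tfrac12n^{-1/2-\alpha}.$$
Apply Lemmas 5 and 6 to each $\psi_z$, and then Fubini's theorem and Markov's inequality. With probability $1-o(1)$, the set $\mathcal V$ has $N(0,\sigma^2I_{d-1})$-measure at least $1/2$.

For $\bar z\in\mathcal V$ and $|t|\le Cn^{-1/2}\log n$, Lemma 3 gives
$$(h+F+J)(z+te_1)=t\,\partial_1h(z)+F(z)+J(z)+O\big((\log^2n)/n\big),$$
and likewise with $F'$. Consider the interval of $t$ of length $cn^{-1/2-\alpha}$ centered at
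$$-\big(J+\tfrac12F+\tfrac12F'\big)(z)\big/\partial_1h(z).$$
On this interval, $h+F+J$ and $h+F'+J$ have opposite signs and absolute values at least $n^{-1/2-\alpha}/8$.

*Many points lie between them.* Let $\Omega$ be the union of these segments over $\bar z\in\mathcal V$. It lies in the support of $2e_1+G$. On $\Omega$, the Gaussian density of the first coordinate is at least $\exp(-d/r^2)\ge n^{-\alpha}$. Thus $\Omega$ has probability at least $cn^{-1/2-2\alpha}$.

The test points are independent of $\Omega$. With probability $1-o(1)$, at least $cn^{1/2-6\alpha}$ of them fall in it. By (10) and (2), these points have opposite labels under $\hat h$ and $\hat h'$, with both margins at least $n^{-1/2-\eta}$. Also, by (5) and (10), with probability $1-o(1)$ at least $n/2$ points of site 2 satisfy $\hat h,\hat h'\ge c$.

*Counting errors.* Let $\mathrm{err}$ count the mislabeled points of site 2 with margin at least $n^{-1/2-\eta}$, minimized over the flip. Define $\mathrm{err}'$ likewise from $Y'$. If the two minimizing flips agree, each test point in $\Omega$ contributes to $\mathrm{err}+\mathrm{err}'$. If they differ, each of the $n/2$ points above contributes. So $\mathrm{err}+\mathrm{err}'\ge2n^{1/2-\eta}$ with probability $1-o(1)$.

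Given $(M,U,Z^\circ)$, the two counts are independent and identically distributed. By Jensen's inequality,
$$\Pr(\mathrm{err}<n^{1/2-\eta})^2\le\Pr\big(\mathrm{err}<n^{1/2-\eta},\ \mathrm{err}'<n^{1/2-\eta}\big)=o(1).\qquad∎$$

**Theorem 4.** *For every $\eta\in(0,1)$ there are constants $R,\delta,\gamma$ such that $\mathrm{CC}_1\ge\varepsilon^{-2+\eta}$ for all small $\varepsilon$ and all $d\ge10L$.*

*Proof.* Apply Theorem 3 with $\eta'=\eta/6$ and $n=\lfloor\varepsilon^{-2/(1+2\eta')}\rfloor$. Then $\lceil5\log n\rceil\le10L$, and we pad the points with zero coordinates to reach dimension $d$. Since $n^{-1/2-\eta'}\ge\varepsilon$, parts (a) and (c) show that an $\varepsilon$-accurate protocol costs more than $n^{1-\eta'}\ge\varepsilon^{-2+\eta}$. ∎

### 5.2 Any number of rounds

**Theorem 5.** *Let $R\ge2$, $\delta\le e^{-4}$ and $\gamma\le1/3$. If $L\le d\le\varepsilon^{-o(1)}$, then*
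$$\mathrm{CC}_\infty\ge\varepsilon^{-(1-\log L/\log d)+o(1)}.$$

*Proof.* We encode a random polynomial in the data of site 1, so that its signs become the labels at site 2.

*The data.* Put $d'=d-1$, $p=\lfloor L/\log(2d)\rfloor-3$ and $K=\binom{d'}p$. Note that $p\to\infty$. On the cube $\mathcal Q=\{\pm1/\sqrt{d'}\}^{d'}$, let
$$g(y)=K^{-1/2}\sum_{|I|=p}s_I\prod_{j\in I}\operatorname{sign}y_j,$$
where the $s_I$ are independent random signs. Then $\mathbb E_yg^2=1$. By Hoeffding's inequality and a union bound, $\|g\|_\infty\le2\sqrt d$ with probability at least $5/6$. Call such a $g$ good.

Put $\beta=c_1/d$ for a small absolute constant $c_1$. Fix $s\in[\beta/(4\sqrt d),\beta/(2\sqrt d)]$ with $s/\sqrt K$ rational. For good $g$ put $f=sg$, so that $|f|\le\beta$.

The pooled data have density $\rho(t,y)=1+tf(y)$ with respect to the uniform measure on $\{-1,0,1\}\times\mathcal Q$. This is realized by repeating points, with a common $N$ for all good $g$. Site 2 holds the points with $t=0$, so its input does not depend on $g$. Site 1 holds the rest. Assumptions (A1) and (A2) hold because all points have norm at most $\sqrt2$.

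*The eigenvalues.* The kernel factors over $t$ and $y$. Up to a common scalar, its $y$-factor multiplies characters of degree $j$ by $\tanh^j(1/d')$. Let $\mathcal K$ be the kernel operator for the uniform measure, divided by this scalar. The random walk operator $D^{-1}A$ acts on functions of position by $P\varphi=\mathcal K(\rho\varphi)/\mathcal K\rho$.

When $f=0$, the eigenvalues of $P$ are products of the numbers $\tanh^j(1/d')$ with the eigenvalues of the three-point walk. The latter are $1$,
$$\lambda_*=\frac{1-e^{-2}}{1+e^{-1/2}+e^{-2}}\approx0.496,$$
and approximately $0.104$. Introducing $f$ changes the symmetrized kernel by $O(\beta)$ pointwise, and hence the eigenvalues by $O(\beta)$. Thus (A3) holds.

*The eigenvector.* Put $\theta=\tanh^p(1/d')$. Then $(2d)^3\varepsilon\le(2d)^{-p}\le\theta\le\beta$. Write
$$\mathcal K1=a(t),\qquad\mathcal Kt=bt,\qquad\mathcal Kt^2=a_2(t),$$
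and note that $bt=\lambda_*a(t)t$. Define $w(t)$ by $a_2=\lambda_*(aw+bt^2)$. It is a fixed function with $w(0)>0$. For $\varphi=t+\theta wf$, expansion gives
$$\mathcal K(\rho\varphi)=bt+\theta a_2f+O(\theta\beta^2),$$
$$\lambda_*(\mathcal K\rho)\varphi=\lambda_*(a+\theta btf)(t+\theta wf)=bt+\theta a_2f+O(\theta\beta^2).$$
Hence $\|P\varphi-\lambda_*\varphi\|_\infty=O(\theta\beta^2)$.

The operator $P$ is self-adjoint in $L^2(q\mu)$. Let $\varphi_2$ be the projection of $\varphi$ on its second eigenspace. By the eigengap, both $\|\varphi-\varphi_2\|_2$ and $|\lambda_2-\lambda_*|$ are $O(\theta\beta^2)$. Now $P$ maps $L^2$ to $L^\infty$ with norm $O(1)$, and $\lambda_2\varphi_2=P\varphi+P(\varphi_2-\varphi)$. Therefore
$$\varphi_2(0,y)=\theta\big(w(0)f(y)+O(\beta^2)\big),\qquad\|\varphi_2\|_2\asymp1.$$

If $|g(y)|\ge1/(8\sqrt d)$, then $|f(y)|\ge\beta/(32d)$. For small $c_1$, the point $(0,y)$ then has label $\operatorname{sign}g(y)$ and margin at least $c\theta/d^2\ge\varepsilon$.

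*Counting outputs.* Let $\ell:\mathcal Q\to\{\pm1\}$ be the output of site 2 on one copy of each of its points. If $g$ is good and the protocol succeeds, then
$$|\mathbb E_y\ell g|\ge\mathbb E_y|g|-\frac1{4\sqrt d}\ge\frac1{4\sqrt d},$$
because $\mathbb E_y|g|\ge\mathbb E_yg^2/\|g\|_\infty$. We can fix the coins so that this inequality holds with probability at least $1/2$ over $g$.

For any fixed $\ell$, Parseval's identity and Hoeffding's inequality bound its probability by $2\exp(-K/(32d))$. Since the input of site 2 is fixed, a protocol of cost $B$ has at most $2^B$ possible outputs $\ell$. Thus $B\ge K/(32d)-2$. Finally,
$$\log K\ge p\log d'-p\log p\ge L\Big(1-\frac{\log L}{\log d}\Big)-o(L).\qquad∎$$

## 6 Conclusion

From logarithmic dimension upward, purely local summaries cannot improve on the exponent of random subsampling for normalized cuts. This holds even for Gaussian mixtures with a constant eigengap. Exchanging the degrees first removes the obstacle, and two rounds then attain the optimal exponent in every subpolynomial dimension.

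Our results are asymptotic and concern communication only. We have not optimized the running time of the compression step or the $\varepsilon^{o(1)}$ factors. We also leave open the exact one-round exponent at a fixed radius, and the exact cost when $d$ is a power of $1/\varepsilon$.

## Appendix: The compression algorithm

We use the partial coloring theorem of Lovett and Meka [17], in the exact form that follows from it by compactness. Let $v_j\in\mathbb R^l$ and $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le l/16$. Then there is $x\in[-1,1]^l$, with at least $l/2$ coordinates equal to $\pm1$, such that $|\langle x,v_j\rangle|\le c_j|v_j|$ for all $j$.

*Proof of Lemma 1.* Normalize the mass to 1 and fix $p$. The kernel $\exp(-\beta|y-z|^2)$ has the feature map
$$y\mapsto\exp(-\beta|y|^2)\bigoplus_{j\ge0}\frac{(2\beta)^{j/2}}{\sqrt{j!}}\,y^{\otimes j}.$$
Split it into $\Phi_<$, containing the terms $j<p$, and $\Phi_\ge$, containing the rest. The first part spans at most $\binom{d+p}p$ dimensions. The quantity $\|\Phi_\ge(y)\|^2$ is a Poisson tail probability with mean $2\beta|y|^2$, so it is at most $\tau_p$ on $\mathbb B_R$.

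Suppose the current measure has $s>m$ atoms. Take its $l=\lfloor s/2\rfloor$ lightest atoms $y_i$. Their weights satisfy $w_i\le2/s$. Define $\Lambda x=\sum_ix_iw_i\Phi_\ge(y_i)$, so that $\|\Lambda\|_{HS}^2\le4\tau_pl/s^2$.

Let $\mathcal E\subseteq\mathbb R^l$ be the subspace on which
$$\sum_ix_iw_i=0,\qquad\sum_ix_iw_i\Phi_<(y_i)=0,$$
and $x$ is orthogonal to the top $\lfloor l/100\rfloor$ right singular vectors of $\Lambda$. If the constant in (3) is large, these are at most $l/32$ equations. On $\mathcal E$, the operator norm of $\Lambda$ is at most $20\sqrt{\tau_p}/s$. Hence, for $x\in\mathcal E$ and $z\in\mathbb B_R$,
$$\sum_ix_iw_i\exp(-\beta|y_i-z|^2)=\langle x,v_z\rangle,\qquad|v_z|\le20\tau_p/s,$$
where $v_z$ is the projection of $\Lambda^*\Phi_\ge(z)$ on $\mathcal E$.

Take an $(\varepsilon'/s)$-net $\mathcal N$ of $\mathbb B_R$ with $\log|\mathcal N|\le d\log(3Rs/\varepsilon')$. Apply partial coloring with threshold $0$ for the equations of $\mathcal E$, and threshold $4\sqrt{\log|\mathcal N|}$ for the vectors $v_z$, $z\in\mathcal N$. After replacing $x$ by $-x$ if necessary, at least $l/4$ coordinates equal $-1$.

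Replace each $w_i$ by $w_i(1+x_i)$. This preserves nonnegativity and mass, and removes at least $s/9$ atoms. The change has total variation at most 1, and the kernel is 1-Lipschitz. Its $\|\cdot\|_{(\beta)}$-norm is therefore at most
$$\frac{80\tau_p\sqrt{d\log(3Rs/\varepsilon')}+\varepsilon'}s.$$

Repeat until at most $m$ atoms remain. The support sizes decrease geometrically, so the total error is
$$O\Big(\frac{\tau_p\sqrt{d\log(3Rm/\varepsilon')}+\varepsilon'}m\Big).$$
This is at most $\varepsilon'$ for $m$ as in (3). ∎

## References

1. D. Yan, Y. Wang, J. Wang, G. Wu, H. Wang. Fast communication-efficient spectral clustering over distributed data. arXiv:1905.01596, 2019.
2. D. Yan, L. Huang, M. I. Jordan. Fast approximate spectral clustering. *KDD*, 2009.
3. J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.
4. C. Fowlkes, S. Belongie, F. Chung, J. Malik. Spectral grouping using the Nyström method. *IEEE TPAMI*, 2004.
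5. U. von Luxburg, M. Belkin, O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 2008.
6. L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. *JMLR*, 2010.
7. M.-F. Balcan, Y. Liang, L. Song, D. Woodruff, B. Xie. Communication efficient distributed kernel principal component analysis. *KDD*, 2016.
8. J. Chen, H. Sun, D. Woodruff, Q. Zhang. Communication-optimal distributed clustering. *NIPS*, 2016.
9. B. Jourdan, G. Schwartzman, P. Macgregor, H. Sun. Coreset spectral clustering. *ICLR*, 2025.
10. J. M. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. *SoCG*, 2018.
11. Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
12. J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
13. P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
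14. K. Liu, Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.
15. Q. Zhang. Streaming algorithms for Gaussian kernel density statistics. arXiv:2609.09622, 2026.
16. Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
17. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.
18. A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 2018.
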